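# An Exponential Lower Bound for Minimizing an L₂-convex Function from Its Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

An L₂-convex function is the convolution of two L-convex functions, and Tamura showed that the two factors can be chosen so that the infimum is attained. We show that the values of the function are no substitute for its factors. For finite-valued L₂-convex functions in $n$ variables, deciding whether a given point is a minimizer takes $\Omega(3^{n/3})$ evaluations in the worst case, even with randomization and even if one factor is known. For finite-valued L-convex functions, polynomially many suffice. A deterministic deconvolution into finite-valued factors is exponentially expensive as well. The bound is tight up to a polynomial factor when the known factor is the indicator of the vectors constant on the blocks of a partition. For all finite-valued L₂-convex functions of rank at most $d\le n/2$, the number of evaluations needed is $2^d$ up to a polynomial factor.

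## 1 Introduction

Discrete convex analysis [7] studies functions on the integer lattice for which local optimality implies global optimality. For L-convex functions this principle is also an algorithm, because the local condition is a submodular function minimization problem [5, 13]. L₂-convex functions, which arise as duals of matroid intersection problems, obey the same local condition. This paper asks how many function values it takes to check it.

Let $V=\{1,\dots,n\}$. We write $\chi_S$ for the characteristic vector of $S\subseteq V$, and put $\mathbf 1=\chi_V$ and $\chi_v=\chi_{\{v\}}$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum. A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ that is finite somewhere is *L-convex* if

(SBF) $g(p)+g(q)\ge g(p\wedge q)+g(p\vee q)$ for all $p,q$, and

(TRF) there is a real $c$ with $g(p+\mathbf 1)=g(p)+c$ for all $p$.

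It is *L₂-convex* if it equals the *convolution*
$$(g_1\Box g_2)(p)=\inf\{g_1(x)+g_2(y)\mid x+y=p,\ x,y\in\mathbf Z^V\}$$
of two L-convex functions $g_1$ and $g_2$, called *factors* of $g$. L-convex functions are L₂-convex. We start from two known theorems.

**Theorem 1 (Tamura [14, Theorem 2])** *Every L₂-convex function $g$ has L-convex factors $g_1,g_2$ with*
$$g(p)=\min\{g_1(x)+g_2(y)\mid x+y=p\}\qquad(p\in\mathbf Z^V).\tag{1}$$

**Theorem 2 (Murota–Tamura [9]; see [14, Theorem 3])** *A point $p$ at which an L₂-convex function $g$ is finite minimizes $g$ if and only if $g(p+\mathbf 1)=g(p)$ and $g(p+\chi_S)\ge g(p)$ for all $S\subseteq V$.*

Tamura derives Theorem 2 from Theorem 1 by testing each factor separately. Given finite-valued factors and a pair $(x,y)$ attaining (1), this takes polynomial time. Given only $g$, the criterion takes $2^n$ evaluations.

By a *test* we mean an algorithm that evaluates $g$ at adaptively chosen points of $\mathbf Z^V$ and decides whether $\mathbf 0$ minimizes $g$. A randomized test may err with probability $1/3$ on each input. We count evaluations in the worst case and ignore all other computation. Lower bounds for tests also apply, up to two evaluations, to finding a minimizer.

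The functions to be tested will be *finite-valued*, that is, finite on all of $\mathbf Z^V$. Without this restriction even L-convex functions are hard, for the trivial reason that a point of finite value can be hidden. Finite-valued L-convex functions have a polynomial test. The following example shows what changes with two factors.

**Example 3** Define $\varphi(t)=\max\{0,-t,t-1\}$. Let $n=2m$, and put
$$q_j=p(2j-1)-p(2j),\qquad J(p)=\{j\mid q_j\ge1\},\qquad \psi(p)=\sum_{j=1}^m\varphi(q_j).$$
The function $\psi$ is L-convex and is minimized at $\mathbf 0$. The map $J$ divides $\mathbf Z^V$ into $2^m$ regions, each containing a zero of $\psi$. Choose any one region and subtract $1$ from $\psi$ there. We will see that the result is still L₂-convex. A deterministic test must therefore visit every region other than that of $\mathbf 0$ before it accepts $\psi$. ∎

The main result replaces the pairs by arbitrary blocks. For a partition $\mathcal P=\{V_1,\dots,V_m\}$ of $V$, let $\Lambda$ be the set of integer vectors that are constant on each block. Let $\delta_{\mathcal P}$ be the L-convex function equal to $0$ on $\Lambda$ and to $+\infty$ elsewhere. We denote by $\mathcal C(\mathcal P)$ the class of finite-valued functions $G\Box\delta_{\mathcal P}$ with $G$ L-convex, and put
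$$N(\mathcal P)=|V_1|\cdots|V_m|.$$

**Theorem 4** *Let $\mathcal P$ be a partition known to the test. A deterministic test for the integer-valued functions in $\mathcal C(\mathcal P)$ needs at least $N(\mathcal P)-1$ evaluations, and a randomized test needs at least $(N(\mathcal P)-1)/3$. In particular, every test for finite-valued L₂-convex functions needs $\Omega(3^{n/3})$ evaluations.*

The hard functions also have finite, integer-valued factors attaining (1). The first application says that such factors cannot be evaluated efficiently, even one point at a time.

**Theorem 5** *Consider the L₂-convex functions that have finite-valued factors satisfying (1). Suppose that a deterministic procedure, given $x\in\mathbf Z^V$, evaluates such a function $g$ at most $Q$ times and returns $g_1(x)$ and $g_2(x)$. Here $(g_1,g_2)$ is a pair of finite-valued factors that satisfies (1) and depends only on $g$. Then $Q\ge 3^{n/3}/n^{O(1)}$.*

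Theorem 4 is nearly exact for every partition.

**Theorem 6** *If $\mathcal P$ is known, then $\mathcal C(\mathcal P)$ has a deterministic test with $O(n^2N(\mathcal P))$ evaluations.*

The next result concerns arbitrary factors. A finite-valued L₂-convex function $g$ has a convex extension $\bar g$ to $\mathbf R^V$, recalled in Section 3. The directions along which $\bar g$ is affine form a subspace $L(g)$. Following [12, Section 8], we call $n-\dim L(g)$ the *rank* of $g$.

**Theorem 7** *There is a deterministic test that makes $O(n^3 2^d)$ evaluations on every finite-valued L₂-convex function $g$ of rank at most $d$, without knowing $d$, $L(g)$ or a factor. If $d\le n/2$, every test for these functions needs at least $(2^d-1)/3$ evaluations.*

Finally, among deterministic tests confined to its own points, the criterion of Theorem 2 is optimal up to a factor of about two.

**Theorem 8** *A deterministic test for finite-valued L₂-convex functions that evaluates only at the points $\chi_S$ needs at least $2^{n-1}-1$ evaluations. A randomized one needs at least a third of that number.*

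For unrestricted tests and unrestricted rank, the complexity thus lies between $\Omega(3^{n/3})$ and $2^n$. We do not determine its exact base.

We know of no earlier superpolynomial lower bound for finite-valued L₂-convex functions. For the larger class of integrally convex functions [4], hardness is immediate because every function on $\{0,1\}^V$ belongs to the class. That argument is not available here.

The closest construction is due to Nakashima, Yamauchi, Kijima and Yamashita [10]. They show that it takes exponentially many evaluations to find a reflection of coordinates that makes a set function submodular. On the cube $q\in\{0,1\}^m$, Example 3 hides a reflection in this sense. What we add is that a convolution can perform the reflection, that no point outside the cube need reveal it, and that larger blocks give a larger exponent in $n$. Related questions on matroid intersection, with the two matroids behind a single oracle, are studied in [1, 3]. Our upper bounds use the centerpoint cutting-plane method; see Basu and Oertel [2].

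Section 2 proves Theorem 4. Section 3 proves Theorems 5 to 8, and ends with a hardness result for explicitly given functions.

## 2 Proof of the Main Result

We use two standard facts; see [7, 15].

(F1) Let $\theta$ be a convex function of one variable, possibly equal to $+\infty$ outside an interval. Then $x\mapsto\theta(x(u)-x(v))$ satisfies (SBF), and so does any finite sum of such functions.

(F2) If $H(x,y)$ is bounded below and satisfies (SBF) jointly in $(x,y)$, then $x\mapsto\inf_yH(x,y)$ satisfies (SBF).

Write $t^+=\max\{t,0\}$. The function $\varphi$ of Example 3 satisfies
$$\varphi(t)=(-t)^++(t-1)^+=\varphi(1-t).\tag{2}$$
Fix $\mathcal P$, put $N=N(\mathcal P)$, and define
$$\psi(p)=\sum_{j=1}^m\ \sum_{u,v\in V_j,\ u<v}\varphi(p(u)-p(v)).$$
By (F1), $\psi$ is L-convex. It is invariant under translation by $\Lambda$, so $\psi=\psi\Box\delta_{\mathcal P}\in\mathcal C(\mathcal P)$. Moreover $\psi\ge0=\psi(\mathbf 0)$.

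Among the elements of $V_j$ at which $p$ attains its maximum over $V_j$, let $\tau_j(p)$ be the largest. This defines a map
$$\tau=(\tau_1,\dots,\tau_m):\mathbf Z^V\to R,\qquad R=V_1\times\dots\times V_m .$$
For each of the $N$ tuples $r\in R$, put
$$g^r(p)=\begin{cases}\psi(p)-1&(\tau(p)=r),\\ \psi(p)&(\tau(p)\ne r).\end{cases}\tag{3}$$
This function is also $\Lambda$-invariant. The key point is that it becomes L-convex on a sublattice that depends on $r$ and meets every coset of $\Lambda$.

**Proposition 9** *Let $D^r=\{x\in\mathbf Z^V\mid x(r_1)=\dots=x(r_m)\}$. Let $G^r$ be equal to $g^r$ on $D^r$ and to $+\infty$ elsewhere. Then $G^r$ is L-convex and $g^r=G^r\Box\delta_{\mathcal P}$.*

**Proof.** Let $W=V\setminus\{r_1,\dots,r_m\}$. For $v\in W\cap V_j$, put $c_v=0$ if $v<r_j$ and $c_v=1$ if $v>r_j$. For $x\in D^r$, write
$$a=x(r_1),\qquad s_v=x(v)+c_v-a\quad(v\in W).$$
By the definition of $\tau$,
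$$\tau(x)=r\iff s_v\le0\ \text{ for all }v\in W.\tag{4}$$
The term of $\psi(x)$ belonging to a pair $\{v,r_j\}\subseteq V_j$ is $\varphi(s_v)$ if $v<r_j$. If $v>r_j$, it is $\varphi(1-s_v)$, which also equals $\varphi(s_v)$. Let $\psi_W$ be the sum of the terms of $\psi$ whose two elements lie in $W$. By (2),
$$\psi(x)=\psi_W(x)+\sum_{v\in W}(-s_v)^++\sum_{v\in W}(s_v-1)^+.\tag{5}$$

We introduce one more integer variable $b$. For $x\in D^r$ and $0\le b-a\le1$, put
$$H(x,b)=\psi_W(x)+\sum_{v\in W}(a-x(v)-c_v)^++\sum_{v\in W}(x(v)+c_v-b)^++(b-a)-1,$$
and put $H(x,b)=+\infty$ otherwise. Each term is a convex function of a difference of two variables, and each constraint confines such a difference to an interval. By (F1), $H$ satisfies (SBF).

Let $x\in D^r$. For integers $s$ we have $s^+=(s-1)^++1$ if $s\ge1$, and $s^+=(s-1)^+$ otherwise. Hence (5) gives
$$H(x,a+1)=\psi(x),\qquad H(x,a)=\psi(x)-1+|\{v\in W\mid s_v\ge1\}|.$$
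By (4), the smaller of these two numbers is $g^r(x)$. Thus $G^r(x)=\min_bH(x,b)$ for all $x$, and (F2) gives (SBF). Since $G^r(x+\mathbf 1)=G^r(x)$, the function $G^r$ is L-convex.

Given $p$, let $y\in\Lambda$ take the value $p(r_j)$ on $V_j$. Then $p-y\in D^r$. For every $y\in\Lambda$ with $p-y\in D^r$, the $\Lambda$-invariance of $g^r$ gives $G^r(p-y)=g^r(p)$. Therefore $(G^r\Box\delta_{\mathcal P})(p)=g^r(p)$. ∎

**Proposition 10** *Each of the functions $\psi$ and $g^r$ $(r\in R)$ has finite, integer-valued factors satisfying (1). The second factor can be taken to depend only on $\mathcal P$.*

**Proof.** Let $g$ be one of these functions, and write $g=G\Box\delta_{\mathcal P}$ with $G=\psi$ or $G=G^r$. Put $\nu(x)=n\|x\|_1$.

Changing one coordinate of $p$ by one changes $\psi(p)$ by at most $n-1$, and hence $g(p)$ by at most $n$. So $g\Box\nu=g$, and
$$g=(G\Box\nu)\Box(\delta_{\mathcal P}\Box\nu).$$
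The function $(G\Box\nu)(x)=\inf_y\{G(y)+n\sum_v|x(v)-y(v)|\}$ is finite and invariant under translation by $\mathbf 1$. By (F1) and (F2) it is L-convex. The same holds for $\delta_{\mathcal P}\Box\nu$. Both are integer-valued and bounded below, so the infimum in their convolution is attained. ∎

Next we record the usual lower bound for unstructured search.

**Proposition 11** *Suppose that $\mathbf 0$ minimizes $h_0$ but none of $h_1,\dots,h_M$. Suppose also that, at each point where evaluation is allowed, at most one of $h_1,\dots,h_M$ differs from $h_0$. Then a test for these functions needs at least $M$ evaluations if it is deterministic, and at least $M/3$ if it is randomized.*

**Proof.** We may assume $M\ge1$. Let the test make at most $Q$ evaluations, and run it on $h_0$. Let $E_i$ be the event that it evaluates at a point where $h_i\ne h_0$. At most $Q$ of these events occur in any run, so $\sum_i\Pr(E_i)\le Q$.

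Outside $E_i$, the run on $h_i$ with the same random choices gives the same answer as the run on $h_0$. Correctness therefore forces $\Pr(E_i)=1$ for a deterministic test and $\Pr(E_i)\ge1/3$ for a randomized one. ∎

**Proof of Theorem 4.** For $r\in R$, let $t^r$ be the characteristic vector of $\bigcup_j\{v\in V_j\mid v\le r_j\}$. If $u<v$ lie in one block, then $t^r(u)-t^r(v)\in\{0,1\}$. Hence $\psi(t^r)=0$. Also $\tau(t^r)=r$, so
$$g^r(t^r)=-1.\tag{6}$$
For the $N-1$ tuples $r\ne\tau(\mathbf 0)$ we have $g^r(\mathbf 0)=0$, so $\mathbf 0$ does not minimize $g^r$. These functions belong to $\mathcal C(\mathcal P)$ by Proposition 9. At a point $p$, only $g^{\tau(p)}$ differs from $\psi$. Proposition 11 applies with $h_0=\psi$ and $M=N-1$.

For the last assertion, take $\lfloor n/3\rfloor$ blocks of size three, and put any remaining elements in one further block. Then $N\ge3^{(n-1)/3}$. ∎

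**Remark 12** The flat directions in $\Lambda$ need not be infinitely long. Put $\operatorname{osc}(p)=\max_vp(v)-\min_vp(v)$. The bounds $N-1$ and $(N-1)/3$ also hold for finite-valued L₂-convex functions on whose sublevel sets $\operatorname{osc}$ is bounded.

To see this, let $K\ge1$ be an integer and let $\delta_K$ be the indicator of $\{y\in\Lambda\mid\operatorname{osc}(y)\le K\}$. For $g=g^r$ take $G=G^r$. For $g=\psi$, let $G$ be $\psi$ on one fixed set $D^r$ and $+\infty$ elsewhere. The function $g_K=(G\Box\nu)\Box\delta_K$ is of the required kind. It satisfies $g_K\ge g$, and the decomposition at the end of the proof of Proposition 9 gives equality whenever $\operatorname{osc}(p)\le K$.

Now take a test with $Q$ evaluations for this class, and run it on $\psi$ for at most $Q$ evaluations. As $K\to\infty$, the probability that it uses a point with $\operatorname{osc}(p)>K$ tends to zero. Comparing $\psi_K$ with $g^r_K$ therefore gives the same lower bounds on $\Pr(E_i)$ as in Proposition 11. ∎

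## 3 Applications and Matching Bounds

**Proof of Theorem 5.** Choose $\mathcal P$ with $N\ge3^{(n-1)/3}$. By Proposition 10, the procedure applies to $\psi$ and to every $g^r$. Let $(\psi_1,\psi_2)$ be its pair for $\psi$. By (1), there are $x_1,x_2$ with $x_1+x_2=\mathbf 0$ and $\psi_1(x_1)+\psi_2(x_2)=0$. Since $\psi\ge0$, the point $x_i$ minimizes $\psi_i$ for $i=1,2$.

Run a deterministic, strongly polynomial algorithm for submodular function minimization [5, 13] on $S\mapsto\psi_i(x_i+\chi_S)$ for $i=1,2$. Let $X$ consist of the points $x_i+\chi_S$ for which $S$ is examined, is output, or is $\emptyset$ or $V$. Then $|X|\le n^{O(1)}$.

Suppose that finite-valued L-convex functions $g_1,g_2$ agree with $\psi_1,\psi_2$ on $X$. The algorithm behaves in the same way on them, so $g_i(x_i+\chi_S)\ge g_i(x_i)$ for all $S$, with equality for $S=V$. By Theorem 2, $x_i$ minimizes $g_i$. Hence $g_1\Box g_2\ge0$.

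To compute $\psi_1$ and $\psi_2$ on $X$, the procedure evaluates $\psi$ at no more than $Q|X|$ points. If $Q|X|<N$, some $r\in R$ is not the value of $\tau$ at any of them. The pair returned for this $g^r$ then agrees with $(\psi_1,\psi_2)$ on $X$. Thus $g^r\ge0$, contrary to (6). ∎

The upper bounds rest on three known results.

(F3) L₂-convex functions are integrally convex [8], [7, Section 8.3]. For finite-valued $g$ this means the following. For $z\in\mathbf R^V$, let $\bar g(z)$ be the minimum of $\sum_p\lambda_pg(p)$ over all representations $z=\sum_p\lambda_pp$ as a convex combination of integer points with $\|p-z\|_\infty<1$. Then $\bar g$ is convex.

(F4) For an L-convex function $G$, the function $\bar G(x)=\int_0^1G(\lfloor x+\theta\mathbf 1\rfloor)\,d\theta$ is convex on $\mathbf R^V$ [7, Section 7.7].

(F5) Every nonempty finite set $X\subseteq\mathbf R^k$ has a *centerpoint*: a point $z$ such that every closed halfspace containing $z$ contains at least $|X|/(k+1)$ points of $X$ [11].

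Let $F:\mathbf R^k\to\mathbf R$ be convex. Call a $k$-dimensional integral polytope a *cell* for $F$ if, on that polytope, $F$ is the lower convex envelope of its values at the vertices. The next proposition is the centerpoint method in the form that we need.

**Proposition 13** *Suppose that $\mathbf R^k$ is covered by a known family of cells for $F$, each with at most $M$ vertices. Let $X\subseteq\mathbf Z^k$ be finite and nonempty. Then a point $p\in\mathbf Z^k$ with $F(p)\le\min_XF$, and its value, can be found with at most $M(1+(k+1)\ln|X|)$ evaluations at integer points.*

**Proof.** The case $k=0$ is trivial. Otherwise repeat the following step until $X$ is empty.

Take a centerpoint $z$ of $X$ and a cell containing $z$, and evaluate $F$ at the vertices of the cell. One of them has value at most $F(z)$. The function $F$ is now known, and piecewise affine, on the cell. Choose a closed $k$-dimensional piece containing $z$, and let $s$ be its gradient. An affine function that agrees with a convex function on an open set lies below it everywhere. Hence
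$$F(x)\ge F(z)+\langle s,x-z\rangle\qquad(x\in\mathbf R^k).$$
Delete from $X$ all points with $\langle s,x-z\rangle\ge0$.

No deleted point is better than the best vertex evaluated so far, which we return at the end. By (F5), each step deletes at least a fraction $1/(k+1)$ of the remaining points. So there are at most $1+(k+1)\ln|X|$ steps. ∎

**Proof of Theorem 6.** Let $g=G\Box\delta_{\mathcal P}$ be finite-valued. Then $g$ is $\Lambda$-invariant and $g\le G$. Choose one element $v_j$ from each block, and let $U$ be the set of the other elements. We identify $\mathbf R^U$ with the vectors that vanish outside $U$. Let $\pi:\mathbf R^V\to\mathbf R^U$ be the linear map that subtracts $x(v_j)$ from all coordinates of $x$ in $V_j$, for each $j$.

Cover $\mathbf R^{U\cap V_j}$ by the integer translates of the simplices
$$\{w\mid 1\ge w(u_1)\ge\dots\ge w(u_l)\ge0\},$$
where $u_1,\dots,u_l$ runs over the orderings of $U\cap V_j$. Each simplex has $|V_j|$ vertices. Their products cover $\mathbf R^U$ and have $N(\mathcal P)$ vertices each. We claim that each product $C$ is a cell for the restriction of $\bar g$ to $\mathbf R^U$.

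Let $z\in C$ and $\varepsilon>0$. By (F3), write $z=\sum_i\lambda_ip_i$ with $\bar g(z)=\sum_i\lambda_ig(p_i)$. Choose $x_i\in p_i+\Lambda$ with $G(x_i)\le g(p_i)+\varepsilon$, and put $x=\sum_i\lambda_ix_i$. Then $x-z$ has a constant value $y_j$ on each block $V_j$. Define $p_\theta=\pi(\lfloor x+\theta\mathbf 1\rfloor)$. We have $\int_0^1p_\theta\,d\theta=\pi(x)=z$, and (F4) gives
$$\int_0^1g(p_\theta)\,d\theta\le\bar G(x)\le\sum_i\lambda_iG(x_i)\le\bar g(z)+\varepsilon.\tag{7}$$
For $v\in V_j$ we have $p_\theta(v)=\lfloor z(v)+\theta_j\rfloor$, where $\theta_j$ is the fractional part of $y_j+\theta$. Rounding a point of one of the simplices in this way gives a vertex of that simplex. So every $p_\theta$ is a vertex of $C$.

By (7), the lower convex envelope of the vertex values is at most $\bar g(z)+\varepsilon$ at $z$. It is at least $\bar g(z)$ by convexity. Since $\varepsilon$ is arbitrary, the claim follows.

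Apply Proposition 13 to $X=\{\pi(\chi_S)\mid S\subseteq V\}$. With $O(n^2N(\mathcal P))$ evaluations we obtain $p$ with $g(p)\le\min_Sg(\chi_S)$. By Theorem 2, $\mathbf 0$ is a minimizer if and only if $g(p)\ge g(\mathbf 0)$. ∎

**Proof of Theorem 7.** For the lower bound, let $\mathcal P$ consist of $d$ pairs and $n-2d$ singletons. If $g\in\mathcal C(\mathcal P)$, then $\bar g$ is convex and periodic along each $\chi_{V_j}$, and hence constant along it. Thus $g$ has rank at most $d$. Theorem 4 applies with $N(\mathcal P)=2^d$.

For the upper bound, subtract a constant so that $g(\mathbf 0)=0$. We process the elements of $V$ one at a time and maintain a set $U$, initially empty, such that
$$\bar g\ge0\ \text{ on }\mathbf R^U,\qquad \mathbf R^U\cap L(g)=\{\mathbf 0\}.\tag{8}$$
The second condition implies $|U|\le d$.

To process $v$, consider the two functions $z\mapsto\bar g(z\pm\chi_v)$ on $\mathbf R^U$. By (F3), the integral unit cubes are cells for both. Apply Proposition 13 to each with $X=\{-1,0,1\}^U$. We obtain integer points $\ell_v^+$ and $\ell_v^-$, supported on $U'=U\cup\{v\}$, with
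$$\ell_v^\pm(v)=\pm1,\qquad g(\ell_v^\pm)\le\min_{x\in X}g(x\pm\chi_v).\tag{9}$$
If one of the two values $g(\ell_v^\pm)$ is negative, report that $\mathbf 0$ is not a minimizer. If both are zero, leave $U$ unchanged. Otherwise replace $U$ by $U'$.

We check (8) in the last case. By (8) and (9), $g\ge0$ on $\{-1,0,1\}^{U'}$. By (F3), $\bar g\ge0$ on $[-1,1]^{U'}$. Convexity and $\bar g(\mathbf 0)=0$ extend this to $\mathbf R^{U'}$.

Suppose that $\mathbf R^{U'}\cap L(g)$ contains some $\ell\ne\mathbf 0$. Then $\ell(v)\ne0$ by (8), and we may assume $\ell(v)>0$ and $\|\ell\|_\infty\le1$. On the line $\mathbf R\ell$ the function $\bar g$ is affine and nonnegative, and it vanishes at $\mathbf 0$. Hence $\bar g(\pm\ell)=0$. The representation of $\bar g(\ell)$ in (F3) therefore uses only zeros of $g$ in $\{-1,0,1\}^{U'}$, and one of them has $v$-th coordinate $1$. By (9), $g(\ell_v^+)=0$. In the same way $g(\ell_v^-)=0$, which contradicts the choice of the last case. Thus (8) is preserved.

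Suppose that all elements have been processed and no negative value was reported. We show that $g(p)\ge0$ for every $p\in\mathbf Z^V$. For $v$ outside the final set $U$, put $\ell_v=\ell_v^-$ if $p(v)\ge0$ and $\ell_v=\ell_v^+$ otherwise. Each $\ell_v$ is a zero of $g$ supported on $U\cup\{v\}$. Put
$$w=p+\sum_{v\notin U}|p(v)|\,\ell_v,\qquad c=1+\sum_{v\notin U}|p(v)|.$$
Then $w\in\mathbf R^U$, so (8) and convexity give $0\le\bar g(w/c)\le g(p)/c$. Hence $\mathbf 0$ is a minimizer.

There are at most $2n$ applications of Proposition 13, each with $O((d+1)^22^d)$ evaluations. ∎

**Proof of Theorem 8.** Put $w=n\chi_{\{1\}}-\mathbf 1$ and
$$h(p)=n\operatorname{osc}(p)-\langle w,p\rangle .$$
Both $\max_vp(v)$ and $-\min_vp(v)$ satisfy (SBF), and $\langle w,\mathbf 1\rangle=0$. So $h$ is L-convex. Since $\langle w,p\rangle=\sum_v(p(1)-p(v))\le n\operatorname{osc}(p)$, we have $h\ge0=h(\mathbf 0)$.

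Let $S$ be one of the $2^{n-1}-1$ sets with $1\in S\ne V$. Let $k_S$ be $0$ on $\mathbf Z\mathbf 1$, $-1$ on $\chi_S+\mathbf Z\mathbf 1$, and $+\infty$ elsewhere. Its points of finite value form a chain, so $k_S$ is L-convex. Hence
$$h_S(p)=(h\Box k_S)(p)=\min\{h(p),\ h(p-\chi_S)-1\}$$
is a finite-valued L₂-convex function, and $h_S(\chi_S)=-1$.

For $A\ne S$ we have $\operatorname{osc}(\chi_A-\chi_S)\ge1\ge\operatorname{osc}(\chi_A)$. Also $\langle w,\chi_S\rangle=n-|S|\ge1$. It follows that $h(\chi_A-\chi_S)-1\ge h(\chi_A)$, so $h_S(\chi_A)=h(\chi_A)$. In particular $h_S(\mathbf 0)=0$, and $\mathbf 0$ does not minimize $h_S$. Proposition 11 applies with $h_0=h$. ∎

We close by showing that the difficulty is not confined to oracles. In the notation of Example 3, regard a Boolean formula $\Phi$ in $m$ variables as a $\{0,1\}$-valued function on the subsets of $\{1,\dots,m\}$. Put
$$g^\Phi(p)=\psi(p)-\Phi(J(p)).$$
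This function can be evaluated in time polynomial in the sizes of $\Phi$ and $p$.

**Theorem 14** *If $\Phi$ has at most one satisfying assignment, then $g^\Phi$ is L₂-convex. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm decides, for all such $\Phi$, whether $\mathbf 0$ minimizes $g^\Phi$.*

**Proof.** For the blocks $\{2j-1,2j\}$, we have $\tau_j(p)=2j-1$ exactly when $j\in J(p)$. Thus $g^\Phi$ is either $\psi$ or one of the functions (3), and it is L₂-convex by Proposition 9.

The assignment $\emptyset$ can be checked directly. If it does not satisfy $\Phi$, then by (6) the point $\mathbf 0$ minimizes $g^\Phi$ if and only if $\Phi$ is unsatisfiable. The algorithm would therefore decide satisfiability of formulas with at most one satisfying assignment in polynomial time. By the theorem of Valiant and Vazirani [16], this implies $\mathrm{NP}=\mathrm{RP}$. ∎
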